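\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\res}[1]{\langle#1\rangle}
\newcommand{\Emb}{[\mathrm{emb}]}
\newcommand{\geqcl}{\geq_{\mathrm{CL}}}

\begin{document}

\title{A short proof of the quantum reverse Shannon theorem
and its resource tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum reverse Shannon theorem of Bennett, Devetak, Harrow, Shor and
Winter gives the asymptotic rates of communication and entanglement needed to
simulate a finite-dimensional memoryless quantum channel. Its original proof
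uses Schur-Weyl duality. Later proofs treat free entanglement, and rely on
permutation symmetry or on an additivity theorem for R\'enyi mutual
information. We give an elementary proof of all five parts of the theorem,
including the ebit rates, the cost of entanglement spread and the converses.
Rates are understood up to an arbitrarily small extra rate of forward qubits.
The main step is to differentiate the capacity formula at its maximum. The
resulting operator inequality concerns one use of the channel, and a Chernoff
bound turns it into a typicality statement for many uses that holds in operator
norm, hence on all inputs at once. A second-moment calculation and a polar
decomposition then give the protocol.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

Shannon's coding theorem converts a noisy classical channel into a noiseless
one at a rate equal to its capacity. Bennett, Shor, Smolin and
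Thapliyal~\cite{BSST} showed that shared randomness lets this conversion run
backwards at the same rate. They conjectured that shared entanglement does the
same for quantum channels, with the entanglement-assisted capacity as the rate
of exchange. This was proved by Bennett, Devetak, Harrow, Shor and
Winter~\cite{BDHSW} and by Berta, Christandl and Renner~\cite{BCR}.

The quantum reverse Shannon theorem (QRST) of \cite[Theorem~3]{BDHSW} says more
than the conjecture. It counts the entanglement as well as the communication.
It also determines the extra communication required when the entanglement comes
as ordinary ebits and the sender must keep the channel's environment.

The hard part is that one protocol has to serve every input, including inputs
entangled across the $n$ uses of the channel. Earlier proofs control such
inputs by symmetrizing them or by invoking an additivity theorem. Our coding
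argument works with the isometry of the channel and never examines an
$n$-letter input. It passes from one use to $n$ uses by the identity
$\|X^{\ot n}\|=\|X\|^n$ for the operator norm.

\subsection{Terminology}\label{sec:terms}

All systems are finite-dimensional, $|A|$ is the dimension of $A$, and
logarithms are to base 2. Alice's channel $\cN$ to Bob is given by an isometry
$V:A\to BE$. In the \emph{feedback} channel $\cN_F$, Alice receives $E$. For an
input $\rho$, let $\sigma$ and $\omega$ be the outputs on $B$ and $E$. We shrink
$B$ and $E$ so that these are invertible whenever $\rho$ is. Let
$\phi_\rho^{RA}$ purify $\rho$. Entropies refer to the pure state
$\psi_\rho=V\phi_\rho$, so that $H(B|R)=H(E)-H(R)$. Put
\[
 C_E=2Q_E=\max_\rho I(R;B),\qquad H_+=\max_\rho H(B),\qquad
 H_-=\min_\rho H(B|R).
\]
The \emph{spread deficit} is $\Delta=H_+-H_--C_E\geq0$. We abbreviate
$V^{\ot n},\rho^{\ot n},\sigma^{\ot n},\omega^{\ot n}$ to
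$V_n,\rho_n,\sigma_n,\omega_n$. The symbol $\|\cdot\|$ is the Euclidean or
operator norm, and $\approx$ means that a difference has norm $2^{-\Omega(n)}$.

We use the resource notation of \cite{DHW,BDHSW}. Thus $[q\to q]$ and
$[q\leftarrow q]$ are forward and backward qubits, $[c\leftarrow c]$ is a
backward classical bit (cbit), $[qq]$ is an ebit $\Phi$, and $\Emb$ is an
embezzling state of any size. Rates are finite and nonnegative. The inequality
$\alpha\geq\gamma$ means that, for every $\delta>0$, local operations convert
$n$ copies of
\[
 \alpha_\delta=(1+\delta)\alpha+\delta[q\to q]
\]
into $n$ copies of $\gamma$ with error $o(1)$.\footnote{The term
$\delta[q\to q]$ changes nothing if $\alpha$ contains forward qubits at a
positive rate. Otherwise some such allowance is needed for the theorem to hold.
A feedback simulation of a constant channel is entanglement dilution, which in
general takes $\Omega(\sqrt n)$ bits of communication~\cite{HW,HL}.}
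Equality means inequality both ways. For $\res{\cN}$ the error is measured in
diamond norm. For $\res{\cN:\rho}$ it is measured in trace norm on the input
$\phi_\rho^{\ot n}$, and a protocol that consumes this resource must feed it
blocks whose state is close to a tensor power of $\rho$.

Every protocol can be \emph{purified}. Local operations become isometries and
nothing is discarded. A cbit becomes the map $\ket x\mapsto\ket x\ket x$, with
one copy going to the receiver and the other set aside, untouched, by the
sender. A feedback simulation is \emph{clean with remainder $\beta$}, written
$\alpha\geqcl\res{\cN_F}+\beta$ or $\alpha\geqcl\res{\cN_F:\rho}+\beta$, if its
purification takes each allowed input $\phi$ to within $o(1)$ of
$V_n\phi\ot g_n$, uniformly in $\phi$. Here $\beta$ specifies the shared unit
vectors $g_n$, for each $\delta$. They describe everything left over, including
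the records of cbits. Unused channels are fed $\ket0$.

Besides the basic entropy inequalities, we use the following standard facts.
\begin{itemize}
\item \emph{Typical subspaces.} For a state $\tau$, the projector $\Pi$ onto the
eigenvalues of $\tau^{\ot n}$ between $2^{-n(H(\tau)+\delta)}$ and
$2^{-n(H(\tau)-\delta)}$ has rank at most $2^{n(H(\tau)+\delta)}$, and
$\Tr\Pi\tau^{\ot n}\approx1$.
\item \emph{Embezzling}~\cite{vDH}. Given $d$ and $\epsilon>0$, a large enough
embezzling state $\varphi$ has this property: for each shared pure state $\xi$
of Schmidt rank at most $d$, local unitaries take $\varphi\ot\ket{00}$ to within
$\epsilon$ of $\varphi\ot\xi$.
\end{itemize}
Three more are needed only for the converses and the Appendix.
\begin{itemize}
\item \emph{Continuity of dilations.} Let $U:A\to BF$ and $V:A\to BE$ be
isometries whose channels to $B$ are within $\epsilon$ in diamond norm. Then
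$\|U-YV\|\leq\sqrt\epsilon$ for some isometry $Y:E\to F\oplus E$~\cite{KSW}. The
case $|A|=1$ is Uhlmann's theorem.
\item \emph{Fannes' inequality}~\cite{Fannes}. States at trace distance $o(1)$
in dimension $2^{O(n)}$ have entropies within $o(n)$.
\item \emph{Concentration}~\cite{BBPS}. Local operations turn $n$ copies of a
shared pure state with entanglement entropy $H$ into $n(H-\delta)$ ebits, with
error $o(1)$.
\end{itemize}

\subsection{Overview of results}\label{sec:overview}

The proof reads the entries of a linear map $T:A\to BE$ as a matrix in two ways.
Set
\[
 \ket T=\sum_i\ket i^R\ot T\ket i,\qquad J(T)=\Tr_E\ket T\bra T,\qquad
 \|T\|_*=\|J(T)\|^{1/2}.
\]
Then $\|T\|$ is the operator norm across the cut $R:BE$, and $\|T\|_*$ is the
operator norm across $RB:E$. In particular $\|\cdot\|_*$ is a norm, and
\begin{equation}\label{eq:local}
 \Tr_BJ(T)=(T^\dag T)^{\mathsf T},\qquad
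 \|(X_B\ot X_E)TX_A\|_*\leq\|X_A\|\,\|X_B\|\,\|X_E\|\,\|T\|_* .
\end{equation}
The vector $\ket{V\rho^{1/2}}$ has marginal $\omega$ on $E$. Applying
$\omega^{-1/2}$ (the inverse on the support) turns this marginal into a
projector. Hence, for every $\rho$ and $n$,
\begin{equation}\label{eq:petz}
 \|\omega_n^{-1/2}V_n\rho_n^{1/2}\|_*=1 .
\end{equation}

The first norm measures the error of a simulation, and the second measures its
cost. Lemma~\ref{lem:protocol} implements a near-isometry $T$ on all inputs with
$m$ qubits and $k$ ebits, provided that $|B|\leq2^{m+k}$ and
$\|T\|_*^2\ll2^{m-k}$. It remains to approximate $V_n$ in the first norm by a map
that is small in the second. Lemma~\ref{lem:typical} does this by cutting $V_n$
into blocks along the eigenspaces of $\rho_n,\sigma_n,\omega_n$, for one nearly
optimal $\rho$. Each block is either cheap, by \eqref{eq:petz}, or negligible,
by a Chernoff bound.

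\section{Statement of results}

\subsection{Quantum reverse Shannon theorem}

\begin{theorem}[QRST, {\cite[Theorem~3]{BDHSW}}]\label{thm:qrst}
Let $\cN$ be a finite-dimensional quantum channel, and read resource
inequalities as in Sec.~\ref{sec:terms}.
\begin{itemize}
\item[(a)] \emph{Tensor power source, with feedback.} For every $\rho$,
\begin{equation}\label{eq:a}
 \res{\cN_F:\rho}=\tfrac12I(R;B)[q\to q]+\tfrac12I(E;B)[qq].
\end{equation}
With ebits at rate $e$, the least qubit rate of a simulation is
$\max\{\frac12I(R;B),\,H(B)-e\}$.

\item[(b)] \emph{Tensor power source, without feedback.} We have
$q[q\to q]+e[qq]\geq\res{\cN:\rho}$ iff for every $\delta>0$ there are an $n$ and
an isometry $Y:E^n\to E_AE_B$ such that, in the state $Y\psi_\rho^{\ot n}$,
\begin{equation}\label{eq:b}
 q\geq\tfrac1{2n}I(R^n;B^nE_B)-\delta,\qquad
 q+e\geq\tfrac1nH(B^nE_B)-\delta .
\end{equation}
The least qubit rate is therefore
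$\liminf_n\inf_Y\max\{\frac1{2n}I(R^n;B^nE_B),\,\frac1nH(B^nE_B)-e\}$.

\item[(c)] \emph{The same, without entanglement.} For $e=0$ this rate is
$\lim_n\frac1n\inf_YH(B^nE_B)$, the regularized entanglement of
purification~\cite{THLD} of $\psi_\rho^{RB}$.

\item[(d)] \emph{General source, with feedback.} Let
$\alpha=q_1[q\to q]+q_2[q\leftarrow q]+c[c\leftarrow c]+e[qq]$, possibly with
$\Emb$ added. The following are equivalent.
\begin{itemize}
\item[(i)] $\alpha\geq\res{\cN_F}$.
\item[(ii)] There is a $\beta$ such that $\alpha\geqcl\res{\cN_F:\rho}+\beta$ for
all $\rho$.
\item[(iii)] $q_1\geq Q_E$ and, unless $\alpha$ contains $\Emb$,
\begin{equation}\label{eq:region}
 q_1+q_2+e\geq H_+,\qquad 2(q_1+q_2)+c\geq H_+-H_- .
\end{equation}
\end{itemize}
The simulation in (i) can then be made clean. In particular,
\begin{align}
 Q_E[q\to q]+\Emb&\geq\res{\cN_F},\label{eq:emb}\\
 Q_E[q\to q]+c[c\leftarrow c]+(H_+-Q_E)[qq]&\geq\res{\cN_F}
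 \quad\text{iff } c\geq\Delta .\label{eq:back}
\end{align}

\item[(e)] \emph{General source, without feedback.} Let $\alpha$ be as in (d),
with $c=0$. Then $\alpha\geq\res{\cN}$ iff for every $\delta>0$ there are an $n$,
an isometry $Y:E^n\to E_AE_B$ and a remainder $\beta$ such that
$\alpha_\delta\geqcl\frac1n\res{Y\circ\cN_F^{\ot n}}+\beta$, where Alice receives
$E_A$ and Bob receives $B^nE_B$.
\end{itemize}
\end{theorem}

Part (a) is due to Devetak~\cite{Devetak}; see also \cite{ADHW}. Part (c) was
found for classical inputs by Hayashi~\cite{Hayashi}. Condition (iii) writes out
the rate region discussed in \cite[Sec.~II-C]{BDHSW}. In (e) we have displayed
the slack $\delta$, which is implicit in the formula of \cite{BDHSW}.

\subsection{Entanglement spread}\label{sec:spread}

Different inputs consume different numbers of ebits. To preserve superpositions
of inputs, a protocol must end with the same number in every branch. We recall
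from \cite{Harrow,BDHSW} how this is arranged.

One qubit transmission, in either direction, can create an ebit, reset an ebit
to $\ket{00}$, or carry $\ket0$ and do nothing. One backward cbit can reset an
ebit: Bob sends his half, and Alice uses the received bit to reset hers. It can
also carry $\ket+$ and do nothing. Both uses leave the same record
$(\ket{00}+\ket{11})/\sqrt2$. So, controlled on a label that both parties hold,
\begin{equation}\label{eq:adjust}
 \text{$\ell$ qubits and $j$ cbits can change the number of ebits by any integer
 in $[-\ell-j,\ \ell]$,}
\end{equation}
and no other register learns the label. An embezzling state permits any change,
with arbitrarily small error.

We also use the familiar fact that \emph{borrowed entanglement is free}
(cf.~\cite{DHW}). Suppose a purified protocol for $n$ uses has error
$2^{-\Omega(n)}$, and needs a shared pure state on $\poly(n)$ qubits which it
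returns. To simulate $N$ uses, take $n=\lfloor N^a\rfloor$, with $0<a<1$ so small
that this state has $o(N)$ qubits. Alice prepares it and sends Bob his share.
They then run $\lceil N/n\rceil$ blocks in turn, padding the last with dummy
inputs. The errors add up to at most $N2^{-\Omega(n)}=o(1)$, and a clean protocol
stays clean.

\subsection{Relation to other proofs}

The proof in \cite{BDHSW} decomposes $V_n$ by Schur-Weyl duality, proves joint
typicality for Young diagrams, applies state splitting to each piece, and
derandomizes a permutation of the inputs. The later proofs known to us concern
free entanglement, which is the setting of \eqref{eq:emb}. That of \cite{BCR}
uses smooth entropies and post-selection. The shortest are those of Cao, Jain
and Tomamichel~\cite{CJT} and Gour~\cite{Gour}. They combine Sion's minimax
theorem, state splitting by the convex-split lemma~\cite{ADJ}, a bound on smooth
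max-information, and the additivity of the sandwiched R\'enyi mutual information
of channels~\cite{GW}. That additivity rests in turn on the multiplicativity of
completely bounded norms~\cite{DJKR}. Our proof of \eqref{eq:emb} needs none of
these results, nor strong subadditivity or the additivity of $C_E$. It consists
of Lemmas~\ref{lem:moment}--\ref{lem:typical} and Sec.~\ref{sec:general}, and
the same protocol attains all of \eqref{eq:region}.

The work closest to our protocol is that of Berta and Cheng~\cite[Sec.~2]{BC}.
They also approximate the isometry in operator norm, turn its output into an
input on Alice's half of a shared state, bound a second moment, and correct the
singular values. They use one entangled state for each possible message, and
evaluate the $n$-letter cost, to second order, through permutation symmetry.
Lemma~\ref{lem:protocol} follows the same pattern with ebits at the optimal rate.
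For this it uses an operator-valued form of the decoupling inequality of
\cite{ADHW}, with a Clifford average as in \cite{DLT}. An older relative is
measurement compression~\cite{Winter}. Lin, Li and Li~\cite{LLL} give another
protocol that is uniform over inputs, and analyze it through orthogonal
Schur-Weyl branches.

Lemma~\ref{lem:typical} is the step whose proof we have not found elsewhere. Its
model is the classical proof of Wolfowitz's strong converse from the optimality
conditions for capacity~\cite[Sec.~5.8]{Gallager}. The quantum optimality
condition is familiar from algorithms for capacities~\cite{RISB}, and
\eqref{eq:petz} says that a Petz recovery map~\cite{Petz} preserves trace.
Atypical blocks of an isometry are discarded in \cite{BDHSW,FBB}, using the Schur
basis. The statistic $x+y-z$ below appears in \cite[Sec.~3.2]{BC} as a
log-likelihood ratio. Sorting Bob's output by the size of its eigenvalues, as in
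Sec.~\ref{sec:general}, is also done in \cite{BCR}.

\section{Simulation of quantum channels}

\subsection{The case of a single use}

We need three facts about the Clifford group on $r$ qubits. It contains the Pauli
operators, it permutes the non-identity ones transitively up to sign, and it has
$2^{O(r^2)}$ elements up to phase.

\begin{lemma}\label{lem:moment}
Let $B=KM$, where $K$ and $M$ consist of qubits, and let $J$ be Hermitian on
$RB$. For a uniformly random Clifford unitary $U$ on $B$, put
$D=|K|\Tr_M(UJU^\dag)-(\Tr_BJ)\ot I_K$. Then
\[
 \mathbb E\,D^2\leq\frac{|K|}{|M|}\,\Tr_B(J^2)\ot I_K .
\]
\end{lemma}

\begin{proof}
Expand $J=|B|^{-1}\sum_PJ_P\ot P$ in Pauli operators. Then
$\sum_PJ_P^2=|B|\Tr_B(J^2)$ and
\[
 D=\sum_{P\neq I}J_P\ot|M|^{-1}\Tr_M(UPU^\dag).
\]
Multiplying $U$ on the right by a random Pauli operator preserves its
distribution and multiplies the terms by uncorrelated random signs. So the cross
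terms of $D^2$ average to zero. The square of the term $P$ is $J_P^2\ot I_K$ if
$UPU^\dag$ acts trivially on $M$, and is zero otherwise. The first case has
probability $(|K|^2-1)/(|B|^2-1)\leq|M|^{-2}$.
\end{proof}

The protocol has several branches, and branch $k$ consumes $k$ ebits.

\begin{lemma}\label{lem:protocol}
Let $m,k_+\geq0$ be integers, and let $k$ range over $L$ integers in $[0,k_+]$.
Let $T=\sum_kT_k$, where $T_k:A\to B_kE$, the subspaces $B_k\subseteq B$ are
mutually orthogonal, and
\begin{equation}\label{eq:hyp}
 |B_k|\leq2^{m+k},\qquad \|T_k\|_*^2\leq\epsilon^2\,2^{m-k}.
\end{equation}
There are a shared state $\Gamma$ on $O(L(m+k_+)^2)$ qubits and a purified
protocol using $m+\lceil\log L\rceil$ forward qubits that, for every unit vector
$\phi^{RA}$, takes $v=\phi\ot\Phi^{\ot k_+}\ot\Gamma$ to within
$\|(I-T^\dag T)\phi\|+L\epsilon\|T\|$ of
\begin{equation}\label{eq:out}
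 \sum_k\ket k\ket k\ot T_k\phi\ot\Phi^{\ot(k_+-k)}\ot\Gamma .
\end{equation}
Here Alice holds $E$, Bob holds $B$, each holds a copy of $k$, and registers in
the state $\ket0$ are omitted.
\end{lemma}

\begin{proof}
Let $K_k'$ and $K_k$ be Alice's and Bob's halves of the first $k$ ebits, and let
$M$ have $m$ qubits. Embed $B_k$ in $K_kM$. Let $\Gamma$ be the uniform
superposition of $\ket U\ket U$ over all lists $U=(U_k)$ of Clifford unitaries on
the spaces $K_kM$. Every operator below is controlled on the local copy of $U$.

Write $U_kT_k=\sum_x\ket x^{K_k}\ot T_{k,x}$, with $T_{k,x}:A\to ME$. On Alice's
registers define
\[
 W_k=2^{k/2}\sum_xT_{k,x}\ot\ket0\bra x^{K_k'},\qquad
 W=\sum_k\ket k\ket k\ot W_k .
\]
Then $W_k(\phi\ot\Phi^{\ot k})=U_kT_k\phi\ot\ket0$. Suppose Alice could apply $W$.
She would send $M$ and one copy of $k$. Bob would undo $U_k$ and move the contents
of $B_k\subseteq K_kM$ to his output register. The result would be exactly
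\eqref{eq:out}.

Alice applies instead the isometry $S$ in the polar decomposition $W=S|W|$, where
the output of $W$ is padded with a $\ket0$ register if it is too small. Since
$|1-a|\leq|1-a^2|$ for $a\geq0$, the error is
\[
 \|(S-W)v\|=\|(I-|W|)v\|\leq\|(I-W^\dag W)v\| .
\]
Comparing matrix entries gives
$W_k^\dag W_k=\bigl(2^k\Tr_M U_kJ(T_k)U_k^\dag\bigr)^{\mathsf T}
=T_k^\dag T_k+D_k^{\mathsf T}$, where $D_k$ is the operator of
Lemma~\ref{lem:moment} for $J=J(T_k)$. The $B_k$ are orthogonal, so
$W^\dag W=T^\dag T+\sum_kD_k^{\mathsf T}$ and $\|T_k\|\leq\|T\|$. Finally,
$\Gamma$ performs the average over $U_k$, and $J^2\leq\|J\|J$. Hence
\[
 \|D_k^{\mathsf T}v\|^2\leq\|\mathbb E\,D_k^2\|
 \leq2^{k-m}\|T_k\|_*^2\,\|T_k\|^2\leq\epsilon^2\|T\|^2 .
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Tensor power inputs}\label{sec:iid}

For a known source one branch suffices. Let $\Pi_A,\Pi_B,\Pi_E$ be the typical
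projectors of $\rho,\sigma,\omega$, and put $T=(\Pi_B\ot\Pi_E)V_n\Pi_A$. For
$\phi=\phi_\rho^{\ot n}$ we have $T\phi\approx V_n\phi$. Since $\|T\|\leq1$, also
$\|(I-T^\dag T)\phi\|^2\leq1-\|T\phi\|^2\approx0$. By \eqref{eq:local} and
\eqref{eq:petz},
\[
 \|T\|_*^2\leq\|\Pi_E\omega_n^{1/2}\|^2\,\|\rho_n^{-1/2}\Pi_A\|^2
 \leq2^{n(H(R)-H(E)+2\delta)},
 \qquad\text{while}\qquad\rank\Pi_B\leq2^{n(H(B)+\delta)} .
\]
So \eqref{eq:hyp} holds with $m=\lceil n(\frac12I(R;B)+3\delta)\rceil$,
$k=k_+=\lceil\frac n2I(E;B)\rceil$ and $\epsilon^2=2^{1-n\delta}$. The state
$\Gamma$ is only borrowed. This proves that the right side of \eqref{eq:a}
simulates the left. Spare qubits can create ebits, so any rates with
$q\geq\frac12I(R;B)$ and $q+e\geq H(B)$ suffice. The other direction of
\eqref{eq:a} is a forward coding theorem, which the Appendix derives from
Lemma~\ref{lem:moment}.

For the ``if'' half of (b), apply this simulation to the isometry
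$YV_n:A^n\to(B^nE_B)E_A$ with source $\rho_n$, and discard $E_A$ and $E_B$.

\subsection{Typicality in operator norm}

For general inputs we need approximations of $V_n$ in operator norm. There is
one for each of the three quantities in the theorem.

\begin{lemma}\label{lem:typical}
For every $\delta>0$ there is an invertible state $\sigma$ on $B$ with the
following property. For large $n$ there are maps $T'\approx V_n$ and
$T''\approx V_n$, and a projector $\Pi$ on $B^n$ with $\Pi V_n\approx V_n$, such
that
\[
 \|\sigma_n^{-1/2}T'\|_*^2\leq2^{n(C_E+\delta)},\qquad
 \|T''\|_*^2\leq2^{n(-H_-+\delta)},\qquad
 \rank\Pi\leq2^{n(H_++\delta)} .
\]
\end{lemma}

\begin{proof}
Let $(s,t)$ be $(1,1)$, $(0,1)$ or $(1,0)$. The maximum $F$ of
$sH(\sigma)+tH(\rho)-tH(\omega)$ over inputs $\rho$ is then $C_E$, $-H_-$ or
$H_+$, respectively. Fix $\eta>0$ with $\eta\log|A|<\delta/4$, and let $\rho$
maximize
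\[
 f(\rho)=sH(\sigma)+(t+\eta)H(\rho)-tH(\omega).
\]

\emph{The maximizer is invertible.} Otherwise mix into $\rho$, with weight $p$, a
pure state from its kernel. The entropy of a mixture exceeds the average entropy
by an amount between $0$ and the binary entropy $h(p)$, and by exactly $h(p)$ for
orthogonal states. So the new value of $f$ is at least
$(1-p)f(\rho)+\eta h(p)-p\log|E|$. This exceeds $f(\rho)$ for small $p$, because
$h(p)/p\to\infty$.

\emph{One use.} The derivative of $f$ at $\rho$ vanishes in all traceless
directions. Therefore
\[
 G-\eta\log\rho=f(\rho)I,\qquad\text{where}\quad
 G=-t\log\rho+V^\dag(-s\log\sigma\ot I+tI\ot\log\omega)V .
\]
The constant is found by taking the trace against $\rho$. Since $\log\rho\leq0$,
we get $G\leq f(\rho)I$, and $f(\rho)<F+\delta/4$. Now put
\[
 X_\theta=(\sigma^{-s\theta/2}\ot\omega^{t\theta/2})\,V\rho^{-t\theta/2},
 \qquad\text{so that}\qquad
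 X_\theta^\dag X_\theta=I+(\theta\ln2)G+O(\theta^2).
\]
We can thus fix $\theta>0$ with $\|X_\theta\|^2\leq2^{\theta(F+\delta/4)}$.

\emph{Many uses.} Let $P^A_x,P^B_y,P^E_z$ project onto the eigenspaces of
$\rho_n,\sigma_n,\omega_n$ with eigenvalues $2^{-x},2^{-y},2^{-z}$. Then $V_n$ is
the sum of at most $(n+1)^{|A|+|B|+|E|}$ blocks
\[
 V_{xyz}=(P^B_y\ot P^E_z)V_nP^A_x .
\]
Give each block the weight $w=sy+t(x-z)$. The corresponding block of
$X_\theta^{\ot n}$ is $2^{\theta w/2}V_{xyz}$, and that of the map in
\eqref{eq:petz} is $2^{(z-x)/2}V_{xyz}$. Passing to a block increases neither
norm, so
\begin{equation}\label{eq:blocks}
 \|V_{xyz}\|^2\leq2^{\theta(n(F+\delta/4)-w)},\qquad
 \|V_{xyz}\|_*^2\leq2^{x-z}.
\end{equation}
Let $T$ be the sum of the blocks with $w\leq n(F+\delta/2)$. Every other block
has squared norm at most $2^{-n\theta\delta/4}$, so $T\approx V_n$.

If $t=1$, the second bound in \eqref{eq:blocks} reads
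$\|\sigma_n^{-s/2}V_{xyz}\|_*^2\leq2^w$. Summing gives
$\|\sigma_n^{-s/2}T\|_*^2\leq\poly(n)2^{n(F+\delta/2)}$. This provides $T'$ and
$\sigma$ when $s=1$, and $T''$ when $s=0$. If $t=0$, then $T=\Pi V_n$, where $\Pi$
projects onto the eigenvalues of a state that are at least
$2^{-n(H_++\delta/2)}$. This bounds the rank of $\Pi$.
\end{proof}

\subsection{Arbitrary inputs}\label{sec:general}

We now show that condition (iii) of part (d) gives a clean simulation of
$\res{\cN_F}$, and so implies both (i) and (ii).

\subsubsection{The branches}
Take $\sigma,T',T'',\Pi$ from Lemma~\ref{lem:typical}, and set
\[
 m=\lceil n(Q_E+2\delta)\rceil,\qquad
 k_-=\lfloor n(H_-+Q_E)\rfloor,\qquad
 k_+=\lceil n(H_+-Q_E)\rceil+1 .
\]
At an input attaining $H_-$ we have $H_-+Q_E\geq\frac12I(E;B)\geq0$. Thus
$0\leq k_-<k_+\leq k_-+n\Delta+3$.

Give an eigenvector of $\sigma_n$ with eigenvalue $2^{-y}$ the label
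$\lceil y-nQ_E\rceil$, moved to the nearer endpoint if it falls outside
$[k_-,k_+]$. Let $P_k$ project onto the eigenvectors with label $k$. Then
\[
 \rank P_k\leq2^{k+nQ_E}\quad(k<k_+),\qquad
 \|P_k\sigma_n\|\leq2^{1-k-nQ_E}\quad(k>k_-).
\]
Let $\tilde P\leq P_{k_+}$ project onto the range of $P_{k_+}\Pi$. Its rank is at
most $2^{n(H_++\delta)}\leq2^{m+k_+}$. Since $(P_{k_+}-\tilde P)\Pi=0$, we have
$\tilde PV_n\approx P_{k_+}V_n$. Define
\[
 T_{k_-}=P_{k_-}T'',\qquad T_k=P_kT'\quad(k_-<k<k_+),\qquad T_{k_+}=\tilde PT',
\]
and let $B_k$ be the range of the projector used in $T_k$. These spaces are
orthogonal, and $|B_k|\leq2^{m+k}$. Moreover,
\begin{align*}
 \|T_k\|_*^2&\leq\|P_k\sigma_n\|\,\|\sigma_n^{-1/2}T'\|_*^2
   \leq2^{1-k+n(Q_E+\delta)}\qquad(k>k_-),\\
 \|T_{k_-}\|_*^2&\leq2^{n(-H_-+\delta)}\leq2^{-k_-+n(Q_E+\delta)} .
\end{align*}
So \eqref{eq:hyp} holds with $\epsilon^2=2^{1-n\delta}$. There are $L=O(n)$
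branches and $T_k\approx P_kV_n$ uniformly in $k$, so $T=\sum_kT_k\approx V_n$ and
$T^\dag T\approx I$. Lemma~\ref{lem:protocol} therefore produces \eqref{eq:out}
with exponentially small error on every input.

\subsubsection{Recombining the branches}
It is enough to make the number of leftover ebits independent of $k$. Alice then
sends her copy of $k$, using $O(\log n)$ qubits. Bob resets both copies by
coherently reading off which subspace $B_k$ contains his output. What remains is
$T\phi\approx V_n\phi$, tensored with a fixed state.

If $\alpha$ contains $\Emb$, the parties embezzle $\Phi^{\ot k_+}\ot\Gamma$ at the
start. Controlled on $k$, they return what is left of it at the end. As $\delta$
is arbitrary, this proves \eqref{eq:emb}.

Otherwise they use the spare qubit rate $q'=q_1-Q_E+q_2$. Put
$\ell=\lceil nq'\rceil+2$ and $j=\lceil nc\rceil$. To end with $\ell$ ebits, branch
$k$ must change its count by $\ell-(k_+-k)$, which lies in
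$[\ell-n\Delta-3,\ \ell]$. The second inequality of \eqref{eq:region} says that
$\Delta\leq2q'+c$. So this interval lies in $[-\ell-j,\ \ell]$, and
\eqref{eq:adjust} applies. By the first inequality of \eqref{eq:region}, the net
number of ebits consumed is
\[
 k_+-\ell\leq n(H_+-q_1-q_2)\leq ne .
\]
These are replaced from $\alpha$ after each block, and any surplus is set aside.
The initial state $\Phi^{\ot k_+}\ot\Gamma$ is then only borrowed, and so is free
by Sec.~\ref{sec:spread}. This completes the simulation.

The ``if'' half of (e) follows by discarding $E_A$, $E_B$ and $\beta$.

\subsection{Converses}

All protocols in this subsection are purified and use $n$ copies of
$\alpha_\delta$. Rate bounds follow by letting $n\to\infty$ and then
$\delta\to0$.

\subsubsection{Forward communication}
The mutual information between the reference and Bob's laboratory starts at
zero. It grows by at most 2 with each qubit he receives, and no other step
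increases it. By Fannes' inequality, any simulation on the source $\rho$ therefore
has
\begin{equation}\label{eq:mi}
 q_1\geq\tfrac12I(R;B)_\rho .
\end{equation}
This holds with or without feedback, and with or without $\Emb$.

\subsubsection{Entanglement and spread}
The next proof uses the two quantities behind the spread bounds of \cite{HW,HL},
and the two test inputs of \cite{BDHSW}. Comparing two tensor products avoids the
need for a smoothed measure of spread.

\begin{lemma}\label{lem:converse}
Let $\alpha$ be as in (d), without $\Emb$. If $\alpha$ simulates
$\res{\cN_F:\rho}$ and $\res{\cN_F:\rho'}$ cleanly with the same remainder, then
\[
 q_1+q_2+e\geq H(B)_\rho,\qquad 2(q_1+q_2)+c\geq H(B)_\rho-H(B|R)_{\rho'} .
\]
\end{lemma}

\begin{proof}
For a bipartite vector $u$, let $\rk(u)$ be its Schmidt rank and $\lambda(u)$ its
largest squared Schmidt coefficient. Both are multiplicative under tensor
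products, and
\begin{equation}\label{eq:overlap}
 |\langle u|v\rangle|^2\leq\|u\|^2\rk(u)\,\lambda(v).
\end{equation}
Sending a qubit at most doubles each of them. A cbit dephases one qubit of the
sender's marginal, so it at most doubles $\rk$ and does not increase $\lambda$.
Say the two protocols start with $k$ ebits, and send at most $\ell$ qubits and $j$
cbits.

Run the first on $\phi_\rho^{\ot n}$, counting $R^n$ as Alice's. Its output $u$ is
within $o(1)$ of $\xi\ot g_n$, where $\xi=\Pi_B\psi_\rho^{\ot n}$. Run the second
on $\Pi_R\phi_{\rho'}^{\ot n}$, counting $R^n$ as Bob's. Its output $u'$ is within
$o(1)$ of $\xi'\ot g_n$, where $\xi'=\Pi_E\psi_{\rho'}^{\ot n}$. Each $\Pi$ here is
the typical projector of the marginal on which it acts. We have
\begin{align*}
 \rk(u)&\leq2^{k+\ell+j}, & \lambda(\xi)&\leq2^{-n(H(B)_\rho-\delta)},\\
 \lambda(u')&\leq2^{\ell-k-n(H(R)_{\rho'}-\delta)}, &
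 \rk(\xi')&\leq2^{n(H(E)_{\rho'}+\delta)} .
\end{align*}
After a local reordering, both $u\ot\xi'$ and $\xi\ot u'$ are within $o(1)$ of
$\xi\ot\xi'\ot g_n$. So \eqref{eq:overlap} gives
\[
 1-o(1)\leq2^{2\ell+j-n(H(B)_\rho-H(B|R)_{\rho'}-3\delta)},
\]
which is the second claim.

For the first, write $u=\sum_x\ket x\ot u_x$ and $g_n=\sum_x\ket x\ot g_{n,x}$,
where $x$ is the value of the cbit copies that were set aside. For fixed $x$ the
cbits act as local operators, so $\rk(u_x)\leq2^{k+\ell}$. By \eqref{eq:overlap}
and Cauchy-Schwarz,
\[
 1-o(1)\leq|\langle u|\xi\ot g_n\rangle|
 \leq\sqrt{2^{k+\ell}\lambda(\xi)}\,\sum_x\|u_x\|\,\|g_{n,x}\|
 \leq\sqrt{2^{k+\ell}\lambda(\xi)} .\qedhere
\]
\end{proof}

A feedback simulation on one source has a pure target state, so by Uhlmann's
theorem it is clean for some remainder. Hence \eqref{eq:mi} and
Lemma~\ref{lem:converse}, with $\rho'=\rho$, show that the qubit rate in (a) is
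optimal.

In (d), the same two results give (ii)$\Rightarrow$(iii) on optimizing over
$\rho$ and $\rho'$ separately. For (i)$\Rightarrow$(ii), note that $V_n$ is its own
dilation, with a one-dimensional environment. By continuity of dilations, a
purified simulation $U$ satisfies $\|U-V_n\ot g_n\|=o(1)$ for some unit vectors
$g_n$. This proves (d). Equation~\eqref{eq:back} is the case $q_1=Q_E$, $q_2=0$,
$e=H_+-Q_E$.

\subsubsection{Simulations without feedback}
We follow \cite{BDHSW}. With no cbits and no embezzling state, a purified
protocol is an isometry $U:A^n\to(B^nE_B)E_A$, where $E_A$ and $E_B$ hold what the
parties would have discarded. Say it uses $k$ ebits and $\ell$ qubits. On a
maximally entangled input, Bob's final state has rank at most $2^{k+\ell}$, and its
support contains his support for every other input. We may therefore take
$\log|E_B|=O(n)$, so that Fannes' inequality applies to $R^nB^nE_B$. Whenever a
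dilation must be enlarged, we enlarge $E_A$.

For (b), the state $U\phi_\rho^{\ot n}$ has $I(R^n;B^nE_B)\leq2\ell$ and
$H(B^nE_B)\leq k+\ell$. By Uhlmann's theorem it is within $o(1)$ of
$Y\psi_\rho^{\ot n}$ for some $Y$. Fannes' inequality now gives \eqref{eq:b}. The
least rate is thus an infimum over $n$ and $Y$. It equals the lower limit in the
theorem because tensor powers of $Y$ give the same rates as $Y$.

For (c), the bound $I(R^n;B^nE_B)\leq2H(B^nE_B)$ makes the first condition in
\eqref{eq:b} redundant when $e=0$. The limit exists because $\inf_YH(B^nE_B)$ is
subadditive in $n$.

For (e), suppose $\alpha\geq\res{\cN}$. If $\alpha$ contains $\Emb$, then
$q_1\geq Q_E$ by \eqref{eq:mi}, and (d) lets us take $n=1$ and $E_A=E$. Otherwise
$n\alpha_\delta$ implements the isometry $U$ exactly, so it satisfies condition
(iii) for $U$. Continuity of dilations gives a $Y$ with $\|U-YV_n\|=o(1)$. By
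Fannes' inequality, the values of $Q_E$, $H_+$ and $H_-$ for $U$ and for $YV_n$
differ by $o(n)$. Every inequality in (iii) involves $q_1$, so $n\alpha_{2\delta}$
satisfies (iii) for $YV_n$ when $n$ is large. Part (d) supplies the clean
simulation. Together with the Appendix, this proves Theorem~\ref{thm:qrst}.

\section{Conclusion}

The coding side of the QRST follows from two facts. A near-isometry can be
implemented on all inputs at a cost set by its output dimension and by
$\|\cdot\|_*$. The optimality condition for one use of the channel shows that the
costly blocks of $V_n$ are negligible. In the resulting protocol the ebit rate
ranges from $H_-+Q_E$ to $H_+-Q_E$, and the spread deficit is the length of this
interval.

With an embezzling state our error is exponentially small at every qubit rate
above $Q_E$. This is what \cite[Sec.~IV-E]{BDHSW} needs to deduce the strong
converse for $C_E$. Our exponent, however, depends on the channel through
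$\theta$. We do not recover the explicit exponent of \cite{BDHSW}, or the finer
asymptotics of \cite{BC,LLL}. With ordinary ebits, the reuse of borrowed
entanglement makes the error decay more slowly, and it takes a growing number of
rounds when there is back communication. None of this affects the rates in
Theorem~\ref{thm:qrst}. It would be interesting to know how good an exponent
results from choosing $\rho$ and $\theta$ together.

\appendix[Recovering qubits and ebits from a feedback channel]

We prove that
$\res{\cN_F:\rho}\geq\frac12I(R;B)[q\to q]+\frac12I(E;B)[qq]$. This is the
feedback father protocol of \cite{Devetak}, and the argument is that of
\cite{ADHW}. If $I(R;B)=0$, Alice keeps $R^n$, and concentration yields ebits at
rate $H(B)=\frac12I(E;B)$. So assume $0<\delta<\frac12I(R;B)$.

Let $\pi$ denote a maximally mixed state. Taking the trace in
Lemma~\ref{lem:moment} and using Cauchy-Schwarz gives, for Hermitian $J$ on $XKM$,
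\begin{equation}\label{eq:decouple}
 \mathbb E\,\|\Tr_M(UJU^\dag)-J^X\ot\pi^K\|_1^2\leq\frac{|X|\,|K|}{|M|}\Tr J^2 .
\end{equation}
Let $\psi'=(\Pi_R\ot\Pi_B\ot\Pi_E)\psi_\rho^{\ot n}\approx\psi_\rho^{\ot n}$, with
typical projectors. Its marginals on $R^nE^n$ and on $R^n$ have $\Tr J^2$ at most
$2^{-n(H(B)-\delta)}$ and $2^{-n(H(R)-\delta)}$, respectively. For large $n$ the
range of $\Pi_R$ embeds in registers $R_1R_2R_3$ of
\[
 r_1=\lfloor n(\tfrac12I(R;B)-\delta)\rfloor,\qquad
 r_2=\lceil\tfrac n2I(R;E)\rceil,\qquad r_3=\lceil3n\delta\rceil
\]
qubits. Apply \eqref{eq:decouple} once with $X$ the range of $\Pi_E$ and $K=R_1$,
and once with $X$ trivial and $K=R_1R_2$. The right sides are at most
$2^{-2n\delta}$ and $2^{1-3n\delta}$. So for some $U$, the marginals of $U\psi'$ on
$R_1E^n$ and on $R_1R_2$ are within $o(1)$ of $\pi\ot\omega_n$ and of $\pi$.

Suppose first that Alice's message is maximally entangled with $R_1$. Let $R_2$ be
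Bob's halves of $r_2$ borrowed ebits. Then $R_1R_2$ is maximally mixed, so by
Uhlmann's theorem Alice can locally bring the state to within $o(1)$ of
$U\Pi_R\phi_\rho^{\ot n}$. She sends $R_3$ noiselessly, and sends $A^n$, whose state
is nearly $\rho_n$, through $\cN_F^{\ot n}$. The result is close to $U\psi'$, and
Bob holds everything except $R_1E^n$. By Uhlmann's theorem again, he can extract
the message together with his share of a purification $\chi^{\ot n}$ of Alice's
$\omega_n$. The protocol is thus an isometry $Z$ on the message with
$\|(Z-I\ot\chi^{\ot n})\Phi^{\ot r_1}\|=o(1)$.

For an arbitrary message $\mu$, possibly entangled with a reference, the parties
borrow $2r_1$ more ebits. These control a uniformly random Pauli operator $P$,
which Alice applies before $Z$ and Bob undoes afterwards. The message entering $Z$
is now maximally mixed, so the input to the channel is unchanged. The squared
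error, including the return of these ebits, is
\[
 \mathbb E_P\|(Z-I\ot\chi^{\ot n})P\mu\|^2
 =\|(Z-I\ot\chi^{\ot n})\Phi^{\ot r_1}\|^2=o(1).
\]
Concentrating $\chi^{\ot n}$ and repaying $r_2$ ebits leaves a net ebit rate of
$H(E)-\frac12I(R;E)=\frac12I(E;B)$, up to $O(\delta)$. The initial loan is $O(n)$
ebits. Spread over $\lceil1/\delta\rceil$ successive blocks, it costs a qubit rate
of $O(\delta)$. This proves the inequality.

The channel can itself supply this small rate of qubits. When $I(R;B)>0$, the
resource $\res{\cN_F:\rho}$ yields forward cbits at a positive rate by classical
channel coding~\cite{DHW}, and ebits at a positive rate by concentration. It
therefore yields qubits at a positive rate by teleportation.

\end{document}
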